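# Exact Range Enforcement via Modulo Conversion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In private summation, each client secret shares an integer in $[0,R]$ between two servers, and a malicious client should be unable to contribute anything else. Prio+ guarantees this for $\ell$-bit values without a range proof, using $\ell$ oblivious transfers (OTs). The modulo conversion of Anderson *et al.* needs one OT, but it admits every value in $[-R,2R]$. We ask what the exact range costs.

We consider semi-honest servers, information-theoretic privacy, and conversions that keep every pair of shares in range with probability one. Suppose the target modulus exceeds $2R$, and the servers use ordinary messages and 1-out-of-2 OTs on strings of any length. Then the optimal number of OTs is exactly $\ell$ if they all go in one direction, and $2\log_2\ell\pm O(1)$ if both directions are allowed. We obtain matching bounds for every relaxation of the range to $[-s,R+s]$. If the servers can instead multiply in the target ring, the dependence on $\ell$ disappears: 14 parallel multiplications suffice for every $R$, or 17 with a client that provably runs in expected polynomial time.

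## 1 INTRODUCTION

**Private Sums and Malicious Clients.** Aggregation systems in the style of Prio [7] add up client values that are secret shared between non-colluding servers. The shares live in a ring $\mathbb Z_q$ large enough to hold the total, so one client can ruin the result by sharing a huge number. The usual defense is a proof that the value lies in a range $[0,R]$.

**Range Enforcement Without Proofs.** An alternative is to use a share format in which large values cannot be expressed, and let the servers convert the shares to $\mathbb Z_q$. Prio+ [1] shares the $\ell$ bits of the value separately and pays one OT per bit. In their Bucketization system, Anderson *et al.* [2, Section 3.3] reduce this to a single OT. The client shares $d$ modulo a small odd $p$. The servers double their shares modulo $p$, obtaining $e_1,e_2\in[0,p-1]$, and compute shares of

$$\frac{e_1+e_2-p\cdot(\mathrm{lsb}(e_1)\oplus \mathrm{lsb}(e_2))}{2}.$$

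This equals $d$ whenever $d\le R:=(p-1)/2$. However, the pair $(e_1,e_2)=(0,1)$ yields $-R$, and the pair $(p-1,p-1)$ yields $2R$. A malicious client can therefore report twice the maximum purchase, or cancel someone else's.

In this work we ask whether this loss is inherent in using one OT, and whether removing it forces us back to one OT per bit. The answers are yes and no, respectively.

### 1.1 Our Model

*1.1.1 Parties and trust assumptions.* A client sends one share to each of two servers $\mathcal S_1,\mathcal S_2$ and then leaves. The servers convert the shares into additive shares modulo $q$. They are semi-honest and do not collude, and privacy is information-theoretic. The client may send anything. Every report needs its own output shares, because a system such as [2] decides only later which reports to add together.

*1.1.2 Overshoot.* A conversion has *overshoot* $s$ if every pair of shares is converted to a value in $[-s,R+s]$ with probability one. It is *exact* if $s=0$, in which case a malicious client can only choose which legal value to report. Prio+ is exact, and the conversion of [2] has overshoot $R$.

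The requirement of probability one matters. If an invalid report may slip through with small probability, the proofs of Prio need no OT at all.

*1.1.3 Cost.* We use two measures. The first counts ideal 1-out-of-2 OTs on strings of any length, with ordinary messages free. The second counts multiplications in $\mathbb Z_q$ of a value held by $\mathcal S_1$ with a value held by $\mathcal S_2$. With the third server of [2], one such multiplication costs a constant number of ring elements, as does the OT used there.

### 1.2 Our Results

All logarithms written $\log$ are binary. Our OT bounds depend on the single parameter

$$L=\log\Big(1+\frac{R}{s+1}\Big).$$

For exact conversion of $\ell$-bit values, $L=\ell$. The lower bounds assume $q>2(R+2s)$. They allow arbitrary share formats and any number of rounds.

*1.2.1 OTs in one direction.* If the same server is the sender in every OT, **the optimal number of OTs for a report is exactly $\lceil L\rceil$** (Theorems 1 and 4). So one OT forces $s\ge R-1$, and the conversion of [2] is optimal up to one unit of overshoot. Prio+ is also optimal in this class.

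*1.2.2 OTs in both directions.* If both servers may send, the cost drops exponentially. For $L>1$, **the optimal number of OTs lies between $2\log L-4.4$ and $2\lceil\log L\rceil+2$** (Theorems 2 and 5). An exact 64-bit range takes 14 OTs instead of 64.

We also obtain the trade-off between the directions. With $k\le\log(L/10)$ OTs in one direction, $k+\Theta(L/2^k)$ are necessary and sufficient in the other.

Batching saves at most a constant number of OTs per report: $C$ reports need at least $CL$ OTs in one direction, or $C(2\log L-4.4)$ in both.

*1.2.3 A constant number of multiplications.* For every $R$, **there is an exact conversion consisting of one inner product of dimension 14** (Theorem 3). The client must write a number as a sum of three triangular numbers. A variant of dimension 17 has an encoder that provably runs in expected polynomial time. With a third server and pairwise shared randomness, the dimension-14 conversion takes one round and 29 ring elements.

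| Conversion | Reachable values | Cost per report | Bits per share |
|---|---|---|---|
| Anderson *et al.* [2] | $[-R,2R]$ | 1 OT | $\ell+1$ |
| Prio+ [1] | $[0,R]$ | $\ell$ OTs or multiplications | $\ell$ |
| $\Pi_{\mathsf{Scale}}$ (Section 4.2) | $[0,R]$ | $\le 2\lceil\log \ell\rceil+2$ string OTs | $\ell+\log\ell+O(1)$ |
| $\Pi_{\mathsf{Square}}$ (Section 4.3) | $[0,R]$ | 14 multiplications | $1.5\ell+O(1)$ |

**Table 1: Conversions without range proofs, for $R=2^\ell-1$ and $\ell\ge2$.**

### 1.3 Our Techniques

*1.3.1 Strawman 1: Smaller windows.* Share $d$ modulo a number somewhat larger than $R$, and cut the residues into $T$ windows. Given only the window of $\mathcal S_1$'s share, $\mathcal S_2$ can tell how honest shares wrap around. So $\log T$ OTs suffice, and a cheating client gains less than the width of a window. An exact range needs windows of width one, which costs $\log(R+1)$ OTs.

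*1.3.2 Strawman 2: Revealing the scale.* Overshoot does harm only near the ends of $[0,R]$. We can cover $[0,R]$ by $O(\log R)$ blocks whose lengths are proportional to their distance from the nearer end. Within a block, a constant number of windows keeps the overshoot inside $[0,R]$. However, telling the servers the block reveals the magnitude of $d$.

*1.3.3 First solution: Hiding the scale.* We secret share the index of the block as well. The converted value is then a sum of two terms. Each term depends on one server's whole share and on only $\log\log R+O(1)$ bits of the other's. Two oblivious table lookups, in opposite directions, compute it.

*1.3.4 Second solution: Squaring the overshoot.* The client writes its value as a sum of squares and shares the roots as in Strawman 1. It can cheat on the roots by a constant factor, but it cannot make a square negative. This enforces the lower end exactly. A secret shared reflection $d\mapsto R-d$ handles the upper end, and three shared bits cover the middle.

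*1.3.5 Lower bounds.* In any conversion, $d+s$ splits into two nonnegative integers, and each server can write down a short list containing one of them. By privacy, each list is distributed independently of $d$. We show that such lists cannot both be short, using the weights from the classical proof of Hilbert's inequality.

### 1.4 Related Work

The closest works are [1] and [2]. ELSA [20] also bounds values through the length of Boolean shares. To our knowledge, the $\ell$ OTs of Prio+ were the best count known for an exact conversion without error, and the trade-off between overshoot and OTs had no lower bounds.

The one-OT conversion builds on the quotient transfer of Kikuchi *et al.* [15]. Guo *et al.* [11, 12] show that a gap between the value and the modulus lets the servers compute the wrap-around from the leading digits of the shares. Our window sharing, and hence the upper bound in Theorem 1, is a version of that idea. Our other subroutines are due to Naor and Pinkas [18] and Beaver [3]. Naor and Nissim [17] compile short communication protocols into secure ones through table lookups. Applied to randomized comparison, this also uses few OTs, but it has an error probability.

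Sums of squares are a standard tool in range *proofs*, following Boudot [6], Lipmaa [16] and Groth [10]. TAPAS [14] is a recent use in aggregation, where they are combined with approximate range proofs. Proofs on secret shared data are developed in [5, 7, 21]. In these works a verifier checks a relation, with statistical or computational soundness. We borrow the sum of squares but use it as the decoding function, so nothing is checked.

Lower bounds on the number of OTs for fixed functionalities appear in [4, 8, 22], and the cut-and-paste step in Lemma 2 is standard. In our problem the designer also chooses the shares and the function computed on them. Wolf and Wullschleger [23] showed that the direction of a *bit* OT does not matter. Our separation between one and two directions concerns string OTs.

## 2 PRELIMINARIES

### 2.1 Notation

We write $[x,y]$ for the integers from $x$ to $y$. Throughout, $R\ge1$, $s\ge0$ and $q\ge 2$ are integers, and $C$ is the number of reports. Operations and inequalities on vectors are coordinate-wise, and a scalar added to a vector is added to each coordinate.

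*2.1.1 Example.* Our running example is a purchase amount with $R=1000$. The conversion of [2] uses $p=2001$ and admits all values in $[-1000,2000]$.

### 2.2 Conversion Schemes

A *conversion scheme* for $C$ reports has two finite share sets $\mathcal D^1,\mathcal D^2$ and a randomized encoder that maps $d\in[0,R]^C$ to $(D^1,D^2)\in\mathcal D^1\times\mathcal D^2$. It also has a protocol in which $\mathcal S_i$ inputs $D^i$ and outputs $\mathsf{out}_i\in\mathbb Z_q^C$. A server replaces any message outside its share set by a default share. The *view* of a server consists of its share, its coins and everything it receives. We require three properties.

1. **Correctness.** On an encoding of $d$, we have $\mathsf{out}_1+\mathsf{out}_2\equiv d\pmod q$.
2. **Privacy.** On an encoding of $d$, the distribution of each server's view does not depend on $d$.
3. **Overshoot $s$.** For all $(D^1,D^2)\in\mathcal D^1\times\mathcal D^2$ and all coins, $\mathsf{out}_1+\mathsf{out}_2$ is congruent to a vector in $[-s,R+s]^C$.

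The shares may contain proofs or correlated randomness, and the servers may discard a report by both outputting zero. Our constructions have $C=1$ and are run independently for each report.

### 2.3 Oblivious Transfer

In an OT, the sender inputs two strings and learns nothing. The receiver inputs a bit and learns the selected string.

An *OT scheme* is a conversion scheme run by $\mathcal S_1$ and $\mathcal S_2$ alone. They use independent private coins from finite sets, and a fixed schedule of ordinary messages and OTs. We denote by $k_i$ the number of OTs in which $\mathcal S_i$ is the sender.

### 2.4 Sums of Squares

Let $\Delta(y)=y(y+1)/2$, which is a nonnegative integer for every $y\in\mathbb Z$. Gauss [9] proved that every integer $n\ge0$ equals $\Delta(n_1)+\Delta(n_2)+\Delta(n_3)$ for some integers $n_1,n_2,n_3\ge0$. Every $n\ge0$ is also a sum of four squares, and Rabin and Shallit [19] find such a representation in expected time polynomial in $\log n$.

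## 3 SUBROUTINES

### 3.1 Window Sharing

The parameters are integers $W\ge1$, $T\ge2$ and $M\in[0,(T-1)W]$. To share $n\in[0,M]$, the client samples $\tau\in[0,T-1]$ and $a\in[0,W-1]$ uniformly. It sends $(\tau,a)$ to $\mathcal S_1$ and

$$b=(n-a-\tau W)\bmod TW$$

to $\mathcal S_2$. The interval $[-(W-1),(T-1)W]$ contains exactly one integer $x\equiv b+\tau W\pmod{TW}$. We define $\mathsf{lift}(b,\tau)=\min(x,M)$.

**Lemma 1.** *Each honest share is uniform on its share set, and honest shares satisfy $a+\mathsf{lift}(b,\tau)=n$. For arbitrary shares, $a+\mathsf{lift}(b,\tau)\in[-(W-1),\,M+W-1]$.*

*Proof.* The number $a+\tau W$ is uniform modulo $TW$, hence so is $b$. For honest shares, $n-a$ lies in $[-(W-1),M]$ and is congruent to $b+\tau W$, so it equals $\mathsf{lift}(b,\tau)$. For arbitrary shares, $a\in[0,W-1]$ and $\mathsf{lift}(b,\tau)\in[-(W-1),M]$. □

*3.1.1 Example.* Take $(W,T,M)=(16,4,48)$ and $n=10$. If $(\tau,a)=(3,13)$, then $b=13$ and $\mathsf{lift}(b,\tau)=-3$.

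### 3.2 Oblivious Lookup

A sender holds a table $\mathsf{tab}\in\mathbb Z_q^N$ and a receiver holds an index $i$. They obtain additive shares of $\mathsf{tab}[i]$ with $k=\lceil\log N\rceil$ OTs, as in [18]. Write $j_h$ for the $h$-th bit of an index $j$.

The sender samples $r\in\mathbb Z_q$ and pads $K_{h,0},K_{h,1}\in\mathbb Z_q^N$ for $h\in[1,k]$. It offers $(K_{h,0},K_{h,1})$ in the $h$-th OT, and for each $j$ it sends

$$c_j=\mathsf{tab}[j]-r+\sum_hK_{h,j_h}[j].$$

The receiver selects the pads $K_{h,i_h}$ and outputs $\mathsf{tab}[i]-r$. The sender outputs $r$.

The sender receives nothing. The values that the receiver gets are jointly uniform, because $c_i$ is masked by $r$ and every other $c_j$ is masked by its own entry of a pad that was not selected.

### 3.3 Inner Product

Suppose $\mathcal S_1$ holds $u\in\mathbb Z_q^n$ and $\mathcal S_2$ holds $v\in\mathbb Z_q^n$. Following [3], a third non-colluding server $\mathcal S_3$ shares uniform $r_1\in\mathbb Z_q^n$ and $\rho\in\mathbb Z_q$ with $\mathcal S_1$, and a uniform $r_2\in\mathbb Z_q^n$ with $\mathcal S_2$. Three messages are sent simultaneously.

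1. $\mathcal S_1$ sends $u+r_1$ to $\mathcal S_2$.
2. $\mathcal S_2$ sends $v+r_2$ to $\mathcal S_1$.
3. $\mathcal S_3$ sends $\rho'=\langle r_1,r_2\rangle-\rho$ to $\mathcal S_2$.

Then $\mathcal S_1$ outputs $\rho-\langle r_1,v+r_2\rangle$ and $\mathcal S_2$ outputs $\rho'+\langle u+r_1,v\rangle$. These add up to $\langle u,v\rangle$. Everything a server receives is jointly uniform, and $2n+1$ ring elements are sent.

## 4 RANGE CONVERSION

This section describes the three protocols. Their formal guarantees are proved in Appendix A.

### 4.1 Conversion with OTs in One Direction

The client window shares $d$ with $(W,T,M)=(s+1,2^{\lceil L\rceil},R)$. The servers run one lookup, in which $\mathcal S_2$ holds the table $\mathsf{lift}(b,\cdot)$ and $\mathcal S_1$ holds the index $\tau$. Then $\mathcal S_1$ adds $a$ to its output.

### 4.2 Conversion with OTs in Both Directions

Fix an integer $t\ge1$ and put

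$$T=2^t,\qquad W_j=T^j(s+1),\qquad x_j=W_j-s-1 .$$

Let $m$ be the least integer with $x_m\ge R/2$. For $j\in[0,m-1]$, let

$$M_j=\min(x_{j+1},\lfloor R/2\rfloor)-x_j .$$

Then $0\le M_j\le(T-1)W_j$, and we write $\mathsf{lift}_j$ for the lift with parameters $(W_j,T,M_j)$.

There are $2m$ blocks, indexed by $e\in\mathbb Z_{2m}$. Block $e$ has scale $j=\lfloor e/2\rfloor$. Its origin and sign are $(o_e,\sigma_e)=(x_j,1)$ for even $e$ and $(R-x_j,-1)$ for odd $e$. It consists of the numbers $o_e+\sigma_en$ with $n\in[0,M_j]$. The protocol is in Figure 1.

> **Protocol $\Pi_{\mathsf{Scale}}$**
>
> **Input.** The client holds $d\in[0,R]$.
>
> **Sharing.**
> 1. Find a block $e$, of scale $j$, and $n\in[0,M_j]$ with $d=o_e+\sigma_en$.
> 2. Sample $e_1\in\mathbb Z_{2m}$, $\tau\in[0,T-1]$ and $a\in[0,W_{m-1}-1]$ uniformly. Set $e_2=e-e_1$.
> 3. Sample $b\in[0,W_m-1]$ uniformly subject to $b\equiv n-(a\bmod W_j)-\tau W_j\pmod{W_{j+1}}$.
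> 4. Send $(e_1,\tau,a)$ to $\mathcal S_1$ and $(e_2,b)$ to $\mathcal S_2$.
>
> **Conversion.** For every block $e'$, of scale $j'$, and every $\tau'\in[0,T-1]$, define
> $$A(e')=o_{e'}+\sigma_{e'}(a\bmod W_{j'}),\qquad B(e',\tau')=\sigma_{e'}\,\mathsf{lift}_{j'}(b\bmod W_{j'+1},\tau').$$
> The servers run two lookups in parallel.
> 1. $\mathcal S_1$ holds the table $i\mapsto A(e_1+i)$, and $\mathcal S_2$ holds the index $e_2$.
> 2. $\mathcal S_2$ holds the table $(i,\tau')\mapsto B(i+e_2,\tau')$, and $\mathcal S_1$ holds the index $(e_1,\tau)$.
>
> **Output.** Each server adds its two lookup outputs.

**Figure 1: Conversion with a secret shared scale.**

*4.2.1 Example.* For $R=1000$, $s=0$ and $t=2$, the blocks are $[0,3]$, $[3,15]$, $[15,63]$, $[63,255]$, $[255,500]$ and their mirror images. The value $25=15+10$ is shared as in Section 3.1.1. A cheating client who selects this block can reach only values in $[0,78]$, all of which are legal.

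### 4.3 Conversion with a Constant Number of Multiplications

Assume $R\ge129$; smaller ranges are handled bit by bit. Let $H=\lceil R/16\rceil$. For $h\in\{1,2,3\}$, let $W_h\ge1$ now denote the largest integer with $h\Delta(W_h)\le H$, and let $\mathsf{lift}_h$ have parameters $(W_h,2,W_h)$. The protocol is in Figure 2.

> **Protocol $\Pi_{\mathsf{Square}}$**
>
> **Input.** The client holds $d\in[0,R]$.
>
> **Sharing.**
> 1. If $d\le R/2$, set $(e,d')=(0,d)$. Otherwise set $(e,d')=(1,R-d)$.
> 2. Write $d'=H(c_0+2c_1+4c_2)+\sum_{h=1}^3\Delta(n_h)$, with bits $c_j$ and $n_h\in[0,W_h]$.
> 3. Share the bits as $e=e_1\oplus e_2$ and $c_j=c_j^1\oplus c_j^2$. Window share each $n_h$ as $(\tau_h,a_h)$ and $b_h$. Use independent randomness for all seven sharings.
>
> **Conversion.** Define
> $$G=H\sum_{j=0}^22^j(c_j^1\oplus c_j^2)+\sum_{h=1}^3\Delta\big(a_h+\mathsf{lift}_h(b_h,\tau_h)\big).$$
> Let $F=G$ if $e_1=e_2$, and $F=R-G$ otherwise. The servers locally compute $u,v\in\mathbb Z^{14}$ with $F=Re_2+\langle u,v\rangle$, as given by Equation (2). They run the inner product subroutine on $u$ and $v$.
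>
> **Output.** The inner product outputs, with $Re_2$ added by $\mathcal S_2$.

**Figure 2: Exact conversion by one inner product.**

*4.3.1 Example.* For $R=1000$ we have $H=63$ and $(W_1,W_2,W_3)=(10,7,6)$. The value $700$ is reflected to $300=4\cdot63+\Delta(8)+\Delta(3)+\Delta(3)$. For arbitrary shares,

$$0\le G\le7\cdot63+\Delta(19)+\Delta(13)+\Delta(11)=788,$$

so both $G$ and $1000-G$ are legal.

### 4.4 (Informal) Analysis of Optimality

Draw $d$ so that its order of magnitude is uniform, and consider the split of $d+s$ from Section 1.3.5. If the two parts are of comparable size, each reveals the magnitude of $d$, and each server's list must cover about $L$ magnitudes. Making one part smaller helps the server that holds it. But the other part then reveals more leading digits of $d$, and the other list must grow. The product of the list sizes stays $\Omega(L^2)$, which accounts for the factor 2 in $2\log L$. Appendix B gives the proof.

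## 5 COST COMPARISON

Table 2 lists operation counts that follow from our theorems. We have not implemented the protocols.

| $\ell$ | 16 | 32 | 64 | 128 |
|---|---|---|---|---|
| OTs in one direction (optimal, Prio+) | 16 | 32 | 64 | 128 |
| OTs in both directions, $\Pi_{\mathsf{Scale}}$ | 10 | 12 | 14 | 16 |
| OTs in both directions, lower bound | 4 | 6 | 8 | 10 |
| Multiplications, $\Pi_{\mathsf{Square}}$ | 14 | 14 | 14 | 14 |

**Table 2: Exact conversion of one $\ell$-bit value.**

Protocol $\Pi_{\mathsf{Scale}}$ saves OT calls but not bandwidth, since its tables and OT strings have $\Theta(\ell)$ ring elements. Protocol $\Pi_{\mathsf{Square}}$ sends 29 ring elements in the three-server setting. Converting bit by bit with the third server's help takes about $\ell$ ring elements, so we expect a bandwidth gain only beyond about 30 bits.

## 6 CONCLUSIONS

The one-OT modulo conversion has essentially the least overshoot that one OT allows. Yet an exact range does not require one operation per bit: it takes $2\log\ell\pm O(1)$ string OTs, or a constant number of ring multiplications. We do not know the least dimension that can replace 14, and we have not treated servers that deviate from the protocol.

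## REFERENCES

[1] S. Addanki, K. Garbe, E. Jaffe, R. Ostrovsky, and A. Polychroniadou. Prio+: Privacy preserving aggregate statistics via Boolean shares. In *SCN*, 2022.

[2] E. Anderson, M. Chase, W. Dai, F. B. Durak, K. Laine, S. Sharma, and C. Weng. Aggregate measurement via oblivious shuffling. Manuscript, 2022. A later version is titled *Precio: Private aggregate measurement via oblivious shuffling*.

[3] D. Beaver. Commodity-based cryptography. In *STOC*, 1997.

[4] A. Beimel and T. Malkin. A quantitative approach to reductions in secure computation. In *TCC*, 2004.

[5] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, and Y. Ishai. Zero-knowledge proofs on secret-shared data via fully linear PCPs. In *CRYPTO*, 2019.

[6] F. Boudot. Efficient proofs that a committed number lies in an interval. In *EUROCRYPT*, 2000.

[7] H. Corrigan-Gibbs and D. Boneh. Prio: Private, robust, and scalable computation of aggregate statistics. In *NSDI*, 2017.

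[8] Y. Dodis and S. Micali. Lower bounds for oblivious transfer reductions. In *EUROCRYPT*, 1999.

[9] C. F. Gauss. *Disquisitiones Arithmeticae*, Article 293. 1801.

[10] J. Groth. Non-interactive zero-knowledge arguments for voting. In *ACNS*, 2005.

[11] H. Guo, Z. Liu, L. Peng, S. Li, X. Fu, W. Liu, and L. Qu. Efficient and high-accuracy secure two-party protocols for a class of functions with real-number inputs. arXiv:2509.01178, 2025.

[12] H. Guo, L. Peng, H. Xue, L. Peng, W. Liu, Z. Liu, and L. Hu. Improved secure two-party computation from a geometric perspective. In *USENIX Security*, 2025.

[13] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*, Chapter IX. Cambridge University Press, 1934.

[14] H. Karthikeyan and A. Polychroniadou. TAPAS: Efficient two-server asymmetric private aggregation beyond Prio(+). arXiv:2603.19949, 2026.

[15] R. Kikuchi, D. Ikarashi, T. Matsuda, K. Hamada, and K. Chida. Efficient bit-decomposition and modulus-conversion protocols with an honest majority. In *ACISP*, 2018.

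[16] H. Lipmaa. On Diophantine complexity and statistical zero-knowledge arguments. In *ASIACRYPT*, 2003.

[17] M. Naor and K. Nissim. Communication preserving protocols for secure function evaluation. In *STOC*, 2001.

[18] M. Naor and B. Pinkas. Oblivious transfer and polynomial evaluation. In *STOC*, 1999.

[19] M. O. Rabin and J. O. Shallit. Randomized algorithms in number theory. *Communications on Pure and Applied Mathematics*, 39:S239–S256, 1986.

[20] M. Rathee, C. Shen, S. Wagh, and R. A. Popa. ELSA: Secure aggregation for federated learning with malicious actors. In *IEEE S&P*, 2023.

[21] G. N. Rothblum, E. Omri, J. Chen, and K. Talwar. PINE: Efficient verification of a Euclidean norm bound of a secret-shared vector. In *USENIX Security*, 2024.

[22] S. Winkler and J. Wullschleger. On the efficiency of classical and quantum oblivious transfer reductions. In *CRYPTO*, 2010.

[23] S. Wolf and J. Wullschleger. Oblivious transfer is symmetric. In *EUROCRYPT*, 2006.

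## A ANALYSIS OF SECURITY AND PRIVACY

In the subroutines of Sections 3.2 and 3.3, a server receives only uniform values that are independent of its share and its own coins. So, for privacy, it suffices to show that each share is distributed independently of $d$.

### A.1 One Direction

**Theorem 1.** *The protocol of Section 4.1 is an OT scheme with overshoot $s$, $k_1=0$ and $k_2=\lceil L\rceil$.*

*Proof.* Since $T\ge1+R/(s+1)$, we have $R\le(T-1)W$, so the parameters are valid. Lemma 1 gives correctness, privacy and overshoot $W-1=s$. The table has $T=2^{\lceil L\rceil}$ entries. □

### A.2 Both Directions

**Theorem 2.** *For every integer $k\ge1$, protocol $\Pi_{\mathsf{Scale}}$ with $t=\lceil 2L/2^k\rceil$ is an OT scheme with overshoot $s$ and*

$$k_1\le k,\qquad k_2\le k+\lceil 2L/2^k\rceil .$$

*If $L>1$, the choice $k=\lceil\log L\rceil$ gives $k_1+k_2\le2\lceil\log L\rceil+2$.*

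*Proof.* For arbitrary shares, let $e=e_1+e_2$ have scale $j$. The outputs add up to $o_e+\sigma_e\tilde n$, where

$$\tilde n=(a\bmod W_j)+\mathsf{lift}_j(b\bmod W_{j+1},\tau).$$

*Correctness.* The even blocks are the intervals $[x_j,\min(x_{j+1},\lfloor R/2\rfloor)]$. They cover $[0,\lfloor R/2\rfloor]$, because $x_0=0$ and $x_m\ge R/2$. The odd blocks are their mirror images, so the client can always find $e$ and $n$. Lemma 1 then gives $\tilde n=n$.

*Overshoot.* For even $e$, Lemma 1 gives

$$-s=x_j-(W_j-1)\ \le\ x_j+\tilde n\ \le\ (x_j+M_j)+(x_j+s)\ \le\ R+s .$$

Here we used $W_j-1=x_j+s$ and $x_j\le x_j+M_j\le R/2$. The case of odd $e$ follows by reflection.

*Privacy.* The share of $\mathcal S_1$ is sampled without looking at $d$. Since $W_j$ divides $W_{m-1}$, the pair $(\tau,a\bmod W_j)$ is uniform, so $b\bmod W_{j+1}$ is uniform by Lemma 1. Since $W_{j+1}$ divides $W_m$, the number $b$ is uniform as well. Finally, $e_2$ is uniform and independent of $b$.

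*Cost.* The tables have $2m$ and $2mT$ entries, and

$$m=\Big\lceil\tfrac1t\log\big(1+\tfrac{R}{2(s+1)}\big)\Big\rceil\le\lceil L/t\rceil\le2^{k-1}.$$

For $k=\lceil\log L\rceil$ we have $t\le2$. □

Each share ranges over $2mW_m\le mT(R+2s+2)$ values, which gives the share length in Table 1.

### A.3 A Constant Number of Multiplications

**Theorem 3.** *For every $R\ge1$ there is an encoder with shares of $\frac32\log R+O(1)$ bits, and a function*

$$F(D^1,D^2)=f_1(D^1)+f_2(D^2)+\langle u(D^1),v(D^2)\rangle$$

*with $f_1,f_2$ taking values in $\mathbb Z$ and $u,v$ in $\mathbb Z^{14}$, such that:*

1. *$F=d$ on every encoding of $d\in[0,R]$;*
2. *each share in an encoding of $d$ is uniform on its share set;*
3. *$F\in[0,R]$ on every pair of shares.*

*The same holds with dimension 17, shares of $2\log R+O(1)$ bits, and an encoder running in expected time polynomial in $\log R$. With the subroutine of Section 3.3, both give exact three-server conversions for every $q$.*

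*Proof.* Suppose first that $R\le128$, and let $\ell=\lceil\log(R+1)\rceil\le8$. Take the weights $2^j$ for $0\le j\le\ell-2$, together with the weight $R+1-2^{\ell-1}$. Their subset sums are exactly $[0,R]$. The client XOR shares one bit per weight, and the identity $c\oplus c'=c+c'-2cc'$ uses one product per bit.

Now let $R\ge129$ and consider $\Pi_{\mathsf{Square}}$.

*Properties 1 and 2.* Since $d'\le R/2\le8H$, we can write $d'=cH+n$ with $c\in[0,7]$ and $n\in[0,H]$. By Gauss's theorem, $n=\sum_h\Delta(n_h)$ with $n_1\ge n_2\ge n_3\ge0$. Then $h\Delta(n_h)\le H$, so $n_h\le W_h$, and Step 2 can be carried out. Both properties now follow from Lemma 1 and the independence of the seven sharings.

*Property 3.* By Lemma 1, the number $y_h=a_h+\mathsf{lift}_h(b_h,\tau_h)$ always lies in $[-(W_h-1),2W_h-1]$. Hence

$$0\le\Delta(y_h)\le W_h(2W_h-1)\le4\Delta(W_h)\le 4H/h .$$

Therefore

$$0\le G\le7H+4H\Big(1+\frac12+\frac13\Big)=\frac{43H}{3}\le\frac{43(R+15)}{48}\le R,$$

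where the last step uses $R\ge129$. So $G$ and $R-G$ both lie in $[0,R]$.

*Dimension.* Fix $h$ and drop the index. Put $\lambda_0=\mathsf{lift}(b,0)$ and $\lambda_1=\mathsf{lift}(b,1)$, both known to $\mathcal S_2$. From $\Delta(a+\lambda)=\Delta(a)+\Delta(\lambda)+a\lambda$ we get

$$\Delta(a+\lambda_\tau)=\Delta(a)+\Delta(\lambda_0)+a\cdot\lambda_0+(\tau a)\cdot(\lambda_1-\lambda_0)+\tau\cdot\big(\Delta(\lambda_1)-\Delta(\lambda_0)\big).\tag{1}$$

This has three products whose left factor is known to $\mathcal S_1$ and whose right factor is known to $\mathcal S_2$. Each of the three XORs in $G$ contributes one more. Thus

$$G=g_1+g_2+\sum_{j=1}^{12}u'_jv'_j,$$

where $\mathcal S_1$ knows the integers $g_1,u'_j$ and $\mathcal S_2$ knows the integers $g_2,v'_j$.

Let $\sigma_i=(-1)^{e_i}$. Then $F=R(e_1\oplus e_2)+\sigma_1\sigma_2G$ and $e_1\oplus e_2=e_2+e_1\sigma_2$. It follows that

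$$F=Re_2+(Re_1+\sigma_1g_1)\cdot\sigma_2+\sigma_1\cdot(\sigma_2g_2)+\sum_{j=1}^{12}(\sigma_1u'_j)\cdot(\sigma_2v'_j),\tag{2}$$

which has 14 products. Each share ranges over $16\prod_h(2W_h)=O(R^{3/2})$ values.

*The variant.* Replace the three triangular numbers by four squares, found by the algorithm of [19] and sorted in decreasing order. Take $W_h=\lfloor\sqrt{H/h}\rfloor$ for $h\in[1,4]$. Then $y_h^2\le4H/h$, so $G\le46H/3\le46(R+15)/48\le R$ for $R\ge345$. Smaller ranges use at most nine shared bits. Since $(a+\lambda)^2=a^2+\lambda^2+2a\lambda$, each square takes three products as in (1). The total is $12+3+2=17$. □

## B LOWER BOUNDS

Throughout this appendix we fix an OT scheme for $C$ reports with overshoot $s$ and $q>2(R+2s)$.

### B.1 Splitting the Value

The *core* of an execution lists all ordinary messages and, for each OT, the choice bit and the delivered string. Let $\mathcal V_i(w)$ be the set of views of $\mathcal S_i$ that occur together with core $w$, over all share pairs and all coins.

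**Lemma 2.** *Each view of $\mathcal S_i$ belongs to $\mathcal V_i(w)$ for at most $2^{k_i}$ cores $w$. Moreover, there are maps $\alpha_w:\mathcal V_1(w)\to\mathbb Z_{\ge0}^C$ and $\beta_w:\mathcal V_2(w)\to\mathbb Z_{\ge0}^C$ with the following property. If an execution has core $w$ and views $V_1,V_2$, and its outputs add up to $d\in[0,R]^C$ modulo $q$, then*

$$\alpha_w(V_1)+\beta_w(V_2)=d+s.$$

*The proof uses only the overshoot condition.*

*Proof.* The view of $\mathcal S_i$ determines the ordinary messages and the core entries of the OTs in which it receives. It also determines both strings of each OT in which it sends. So the view and the $k_i$ choice bits of the other server determine the core. This proves the first claim.

Next take $V_1\in\mathcal V_1(w)$ and $V_2\in\mathcal V_2(w)$, possibly from different executions. Run the protocol with the share and coins from $V_1$ and the share and coins from $V_2$. We claim that after each step the views are prefixes of $V_1$ and $V_2$.

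Suppose this holds before some step. If the step is an ordinary message, its sender acts as in its original execution and sends the message recorded in $w$. If it is an OT, the receiver chooses the bit recorded in $w$. The sender offers its original pair, whose string at that position is the one recorded in $w$. The claim follows by induction.

Thus every pair in $\mathcal V_1(w)\times\mathcal V_2(w)$ occurs in some execution. By the overshoot condition, there is a unique $F(V_1,V_2)\in[-s,R+s]^C$ congruent to $\mathsf{out}_1(V_1)+\mathsf{out}_2(V_2)$. Every coordinate of

$$F(V_1,V_2)-F(V_1,V_2')-F(V_1',V_2)+F(V_1',V_2')$$

is a multiple of $q$ of absolute value at most $2(R+2s)<q$, and hence is zero.

Define, with the minimum and maximum taken coordinate-wise over $V_2'\in\mathcal V_2(w)$,

$$\alpha_w(V_1)=s+\min_{V_2'}F(V_1,V_2'),\qquad \beta_w(V_2)=\max_{V_2'}\big(F(V_1,V_2)-F(V_1,V_2')\big).$$

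By the previous paragraph, the second expression does not depend on $V_1$. Both vectors are nonnegative, and their sum is $F(V_1,V_2)+s$. □

### B.2 One Direction

**Theorem 4.** *Every OT scheme for $C$ reports with overshoot $s$, $q>2(R+2s)$ and $k_1=0$ has $k_2\ge CL$. The same holds with the servers exchanged.*

*Proof.* Since $k_1=0$, the view $V_1$ determines the core. By privacy, the probability

$$\mu(w,x)=\Pr[\text{the core is }w\text{ and }\alpha_w(V_1)=x]$$

does not depend on $d$. Taking $d=0$ in Lemma 2 shows that $\mu(w,x)=0$ unless $x\in[0,s]^C$. Likewise,

$$\nu(w,y)=\Pr[V_2\in\mathcal V_2(w)\text{ and }\beta_w(V_2)=y]$$

does not depend on $d$, because the event depends only on $V_2$. Lemma 2 gives $\sum_{w,y}\nu(w,y)\le2^{k_2}$.

On input $d$, the event defining $\mu(w,d+s-y)$ implies the event defining $\nu(w,y)$. This holds for every $d$, so, writing $x=s-y$,

$$2^{k_2}\ \ge\ \sum_w\sum_{x\in\mathbb Z^C}\ \max_{d\in[0,R]^C}\mu(w,x+d).\tag{3}$$

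Now let $f:\mathbb Z\to\mathbb R_{\ge0}$ vanish outside $[0,s]$ and attain its maximum at $x^*$. Exactly $R+1$ of the intervals $[x,x+R]$ contain $x^*$. For an interval to the left of $x^*$, bound the maximum of $f$ from below by its value at the right endpoint. For an interval to the right, use the left endpoint. This uses every integer other than $x^*$ once, so

$$\sum_x\max_{0\le n\le R}f(x+n)\ \ge\ \sum_xf(x)+Rf(x^*)\ \ge\ \Big(1+\frac R{s+1}\Big)\sum_xf(x).$$

Apply this to $\mu(w,\cdot)$ one coordinate at a time. Taking the maximum along one coordinate leaves the support inside $[0,s]$ in each coordinate not yet treated. Each step therefore multiplies the total mass by at least $2^L$. Since $\sum_{w,x}\mu(w,x)=1$, inequality (3) gives $2^{k_2}\ge2^{CL}$. □

### B.3 Both Directions

**Theorem 5.** *For every OT scheme for $C$ reports with overshoot $s$ and $q>2(R+2s)$, and every real $\theta\in(0,1)$,*

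$$(1-\theta)k_1+\theta k_2\ \ge\ C\log\frac{(L\ln2)\sin\pi\theta}{\pi}.\tag{4}$$

*In particular:*

1. *$k_1+k_2\ge C(2\log L-4.4)$.*
2. *If $C=1$ and $2^{k_1}\le L/10$, then $k_2\ge k_1+L/(5\cdot2^{k_1})$.*

*Proof.* Let

$$\Lambda=\sum_{n=s+1}^{R+s+1}\frac1n\ \ge\ L\ln2,\qquad \gamma=\frac{\pi}{\Lambda\sin\pi\theta}.$$

Draw the coordinates of $z$ independently from $[s+1,R+s+1]$, with $\Pr[z_h=n]=1/(\Lambda n)$. Run the scheme on $d=z-s-1$. By privacy, each of the two views is independent of $z$.

Let $\mathbb H=\{\frac12,\frac32,\dots\}$. For $x\in\mathbb H^C$, define

$$K_\theta(x,z)=\prod_{h=1}^C\Big(\frac{x_h}{z_h-x_h}\Big)^{\theta}$$

if $z_h>x_h$ for all $h$, and $K_\theta(x,z)=0$ otherwise.

We first bound the mean of $K_\theta$ for fixed $x$, by the estimate behind Hilbert's inequality [13]. For $\xi>0$, the function $\eta\mapsto\eta^{-\theta}/(\xi+\eta)$ is log-convex on $(0,\infty)$, and hence convex. Its value at the midpoint of a unit interval is at most its integral over that interval. So

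$$\sum_{\eta\in\mathbb H}\frac{(\xi/\eta)^\theta}{\xi+\eta}\ \le\ \int_0^\infty\frac{(\xi/\eta)^\theta}{\xi+\eta}\,d\eta=\frac{\pi}{\sin\pi\theta}.$$

Using this in each coordinate, with $\xi=x_h$ and $\eta=z_h-x_h$, gives

$$\mathbb E_z\,K_\theta(x,z)\le\gamma^C\quad\text{for every }x\in\mathbb H^C.$$

The same bound holds for $K_{1-\theta}$, since $\sin\pi(1-\theta)=\sin\pi\theta$.

Now sum over the cores that each server considers possible:

$$\Phi_1=\sum_{w:\,V_1\in\mathcal V_1(w)}K_\theta\big(\alpha_w(V_1)+\tfrac12,\,z\big),\qquad \Phi_2=\sum_{w:\,V_2\in\mathcal V_2(w)}K_{1-\theta}\big(\beta_w(V_2)+\tfrac12,\,z\big).$$

The sum $\Phi_i$ has at most $2^{k_i}$ terms, and $V_i$ is independent of $z$. Conditioning on $V_i$ gives

$$\mathbb E\,\Phi_i\le2^{k_i}\gamma^C.\tag{5}$$

For the actual core $w$, put $x=\alpha_w(V_1)+\frac12$ and $y=\beta_w(V_2)+\frac12$. Lemma 2 gives $x+y=z$. With $X=\prod_hx_h/y_h$, this core contributes $X^\theta$ to $\Phi_1$ and $X^{\theta-1}$ to $\Phi_2$. Hence

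$$\Phi_1^{1-\theta}\,\Phi_2^{\theta}\ \ge\ 1\tag{6}$$

in every correct execution. By (6), Hölder's inequality and (5),

$$1\le(\mathbb E\,\Phi_1)^{1-\theta}(\mathbb E\,\Phi_2)^{\theta}\le2^{(1-\theta)k_1+\theta k_2}\,\gamma^C.$$

Since $\Lambda\ge L\ln2$, this proves (4).

For the first consequence, take $\theta=1/2$ and note that $2\log(\pi/\ln2)<4.4$.

For the second, take $\theta=5\cdot2^{k_1}/L\le1/2$. Then $\sin\pi\theta\ge2\theta$, so the right side of (4) is at least $k_1+\log(10\ln2/\pi)>k_1+1$. The left side is $k_1+\theta(k_2-k_1)$, so $k_2-k_1\ge1/\theta$. □

*B.3.1 Statistical correctness and privacy.* Only the overshoot condition needs to be errorless for a bound of this form. Suppose correctness fails with probability at most $\varepsilon<1/6$, and each server's views on any two inputs are within statistical distance $\varepsilon$. Then (4) still holds after subtracting 2 from its right side.

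Indeed, $(V_i,z)$ is then within distance $\varepsilon$ of an independent pair, for which (5) holds. By Markov's inequality,

$$\Pr[\Phi_i>4\cdot2^{k_i}\gamma^C]\le\tfrac14+\varepsilon.$$

With probability at least $\frac12-3\varepsilon>0$, the execution is correct and neither $\Phi_i$ exceeds this threshold. For such an execution, (6) gives $1\le4\cdot2^{(1-\theta)k_1+\theta k_2}\gamma^C$.
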